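# On the leakage and utility of oblivious differentially-private mechanisms: a square-root law

Claude

*Autonomous unpublished manuscript*

**Abstract**

A differentially-private mechanism is oblivious if its output depends on the database only through the true answer to the query. Alvim et al. determined the best probability of guessing the true answer from such a mechanism when the answers are uniformly distributed and form a distance-regular or vertex-transitive graph. We ask what can be achieved when the query is arbitrary.

For $u$ independent records and $0<\epsilon\le1$, we prove that every oblivious $\epsilon$-differentially-private mechanism, with true answer $Y$ and reported answer $Z$, satisfies
$$I_\infty(Y;Z)\le C\,\epsilon\sqrt{u\,(1+H_\infty(Y|Z))}\;\log^2(e+\epsilon^2u),$$
where $C$ is an absolute constant. For uniform binary records and large $\epsilon^2u$, the bound is tight up to logarithmic factors for a posteriori min-entropies up to a constant fraction of $\epsilon^2u$. In that setting, the largest min-entropy of an answer that an oblivious mechanism can report correctly half of the time is $\epsilon\sqrt u$, up to logarithmic factors. For unrestricted mechanisms it is of order $\epsilon^2u$.

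**Keywords:** Differential privacy, oblivious mechanisms, min-entropy leakage, utility, lower bounds.

## 1 Introduction

A common way to answer a query privately is to compute the true answer, discard the database, and randomize the answer. Mechanisms of this form are called *oblivious*, and the Laplacian and geometric mechanisms are examples. Their privacy depends only on the *answer graph*, which joins two answers when they arise from adjacent databases.

Alvim, Andrés, Chatzikokolakis, Degano and Palamidessi [1] studied these mechanisms as information-theoretic channels. They measured utility by the probability of guessing the true answer in one try, and found its optimum for uniformly distributed answers on a distance-regular or vertex-transitive graph. They also pointed out that a general query guarantees neither hypothesis.

**Arbitrary queries.** Without these hypotheses, the designer is free to shape the answer graph. The query may, for instance, take many well-separated likely values, with any number of rare values between them. One might expect this freedom to recover the power of mechanisms that look at the database itself. With $u$ independent records, such mechanisms can correctly report an answer with min-entropy of order $\epsilon^2u$, and by a result of Dwork et al. [7] no more than that. We show that oblivious mechanisms stop at about the square root of this value, however the query is chosen.

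**Contributions.** We consider the following questions.

1. Is there a bound on the utility of oblivious mechanisms that needs no assumption on the answer graph?
2. Can it be attained?
3. Can mechanisms that are not oblivious exceed it?

Our answers concern independent records and $0<\epsilon\le1$.

- For every query, we bound the leakage of an oblivious mechanism about the true answer by $\epsilon\sqrt{u(1+H_\infty(Y|Z))}$ times $O(\log^2(e+\epsilon^2u))$ (Theorem 11). The bound does not depend on the number of values a record can take. It yields a bound on utility (Corollary 13).
- For uniform binary records, and a posteriori min-entropies up to a constant fraction of a large $\epsilon^2u$, we construct queries that attain the bound up to logarithmic factors (Theorem 12).
- For the same records and large $\epsilon^2u$, we give a query with min-entropy of order $\epsilon^2u$ that a non-oblivious mechanism answers with utility $1/2$ (Theorem 14). The gap between the two classes is therefore quadratic, up to logarithmic factors.

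Section 2 collects preliminaries and Section 3 presents the model. Section 4 develops the technique, which Sections 5 and 6 apply to leakage and utility. Section 7 reviews related work and Section 8 concludes. Proofs are in Appendix A.

## 2 Preliminaries

Logarithms are natural and all alphabets are finite. The letters $c,C$ denote positive absolute constants that may change between occurrences.

### 2.1 Min-entropy leakage

For random variables $Y,Z$, let
$$H_\infty(Y)=-\log\max_y\Pr[Y=y],\qquad H_\infty(Y|Z)=-\log\sum_z\max_y\Pr[Y=y,Z=z].$$
The min-entropy leakage is $I_\infty(Y;Z)=H_\infty(Y)-H_\infty(Y|Z)$. We write $H$ for Shannon entropy, and $\mathrm{KL}(Q\|\Pi)=\sum Q\log(Q/\Pi)$. Here $\Pi$ may have total mass below one.

### 2.2 Differential privacy

Databases are elements of $\mathcal X=\mathcal V_1\times\dots\times\mathcal V_u$, with Hamming distance $d_H$. Lipschitz constants refer to $d_H$. The database $x^{i\to a}$ is $x$ with its $i$-th record set to $a$.

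A channel matrix $M$ with input $\mathcal X$ is *$\epsilon$-differentially private* if $M_{x,z}\le e^\epsilon M_{x',z}$ whenever $d_H(x,x')=1$. If each $q(\cdot,z)$ is $1$-Lipschitz, the *exponential mechanism* $M_{x,z}\propto e^{-\epsilon q(x,z)/2}$ has this property [16].

### 2.3 Probabilistic tools

We use four standard facts, in which $\mu$ is a product distribution on $n$ coordinates.

**(F1)** For any function $T$, we have $\mathbb E_QT\le \mathrm{KL}(Q\|\Pi)+\log\sum\Pi e^{T}$. This is Jensen's inequality.

**(F2)** The marginals of any $Q$ satisfy $\sum_i\mathrm{KL}(Q_i\|\mu_i)\le\mathrm{KL}(Q\|\mu)$. If a random set $R$ contains each coordinate with probability $r$, then $\mathbb E\,\mathrm{KL}(Q_R\|\mu_R)\le r\,\mathrm{KL}(Q\|\mu)$ (Shearer's inequality). Both follow from the chain rule and convexity.

**(F3)** If $\psi$ is $\epsilon$-Lipschitz, then $\mathbb E_\mu e^{\theta\psi}\le\exp(\theta\,\mathbb E_\mu\psi+\theta^2\epsilon^2n/8)$ for all real $\theta$ [14].

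**(F4)** (Contraction [13, proof of Theorem 4.12].) Let $\mathcal T\subset\mathbb R^n$ be finite, let the $\sigma_i$ be independent uniform signs, and let each $\chi_i$ be a $\lambda$-Lipschitz real function with $\chi_i(0)=0$. Then
$$\mathbb E\exp\Big(\max_{z\in\mathcal T}\sum_i\sigma_i\chi_i(z_i)\Big)\le\mathbb E\exp\Big(\lambda\max_{z\in\mathcal T}\sum_i\sigma_iz_i\Big).$$

## 3 A model of utility for arbitrary queries

The database $X$ has a product distribution $\mu=\mu_1\times\dots\times\mu_u$. Deleting values of probability zero, we assume that $\mu$ has full support. A query is a map $f$ from $\mathcal X$ onto a set $\mathcal Y$. The true answer is $Y=f(X)$, and the reported answer $Z$ is the output of $M$. The mechanism is *oblivious* if $M_{x,z}=\mathcal H_{f(x),z}$ for some noise channel $\mathcal H$.

As in [1], the *utility* $\mathcal U=e^{-H_\infty(Y|Z)}$ is the success probability of the best guess of $Y$ from $Z$. We abbreviate
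$$h=H_\infty(Y),\quad K=H_\infty(Y|Z),\quad I=h-K,\quad s=\epsilon\sqrt u,\quad \Lambda=\log(e+s^2).$$

Composing $M$ with the best guess preserves privacy, obliviousness and utility. In upper bounds we may therefore assume that the outputs lie in $\mathcal Y$ and that $\mathcal U=\mathbb E\,M_{X,f(X)}$.

Our baseline is the max-information bound of Dwork et al. [7], restated for min-entropy.

**Proposition 1.** *Every $\epsilon$-differentially-private mechanism, oblivious or not, satisfies $I\le s\sqrt{h/2}$. Consequently $I\le s^2/2+s\sqrt{K/2}$.*

For oblivious mechanisms we will replace the a priori entropy $h$ in the first inequality by $1+K$, at a logarithmic cost. This removes the term $s^2/2$ from the second.

## 4 Relating leakage and distances in the answer graph

We measure how far the true answer moves in the answer graph when part of the database is resampled. Large leakage forces it to move far. We will show that high utility prevents this.

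### 4.1 Assumptions and notation

Throughout this section $0<\epsilon\le1$, and the mechanism is oblivious and $\epsilon$-differentially private. Let $d$ be the distance in the answer graph, which is connected. Define
$$a_y=\mathcal H_{y,y},\qquad \alpha(x)=a_{f(x)},\qquad \ell_y(x)=\epsilon\,d(f(x),y).$$
Each $\ell_y$ is $\epsilon$-Lipschitz, and $\mathbb E_\mu\alpha=e^{-K}$. Privacy along a shortest path gives $\mathcal H_{f(x),y}\ge a_ye^{-\ell_y(x)}$, so
$$\sum_y a_y e^{-\ell_y(x)}\le1\qquad\text{for every }x.\tag{1}$$

*Resampling for time $t$* selects each record independently with probability $1-e^{-t}$ and redraws it from its prior. A resampling pattern $\omega$ lists, for each record, either "keep" or a new value. We write $\Pi_t$ for its law and $x^\omega$ for the result of applying it to $x$. The operators $P_tg(x)=\mathbb E_{\Pi_t}g(x^\omega)$ are self-adjoint with respect to $\mu$ and satisfy $P_tP_{t'}=P_{t+t'}$.

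Let $\nu=e^K\alpha\mu$ be the law of the database given that the guess is correct. Since $\alpha\le1$, we have $\mathrm{KL}(\nu\|\mu)\le K$. Draw $B$ from $\nu$, let $B_t$ be $B$ resampled for time $t$, and put
$$D(t)=\mathbb E\,\ell_{f(B)}(B_t).$$

**Lemma 2.** *For every $t>0$,*
$$(1-e^{-t})\,I-2K\;\le\; D(t)\;\le\; K+s^2t/2 .$$

We need to improve the upper bound when $t$ is a constant.

### 4.2 The gradient complexity of a family of functions

**Definition 3.** Let $0<p\le1$. Take independent variables $A_i\sim\mu_i$ and $\sigma_i$, where $\sigma_i$ equals each of $\pm1$ with probability $p/2$ and is $0$ otherwise. For a family $g=(g_b)_{b\in\mathcal Y}$ of real functions on $\mathcal X$, let $\Delta_ig_b(x)=g_b(x^{i\to A_i})-g_b(x)$ and
$$\Gamma_p[g](x)=\log\mathbb E\exp\Big(\max_b\sum_i\sigma_i\,\Delta_ig_b(x)\Big).$$

We have $\Gamma_p\ge0$ and $\Gamma_p[0]=0$, and $\Gamma_p$ is convex in $g$ by Hölder's inequality. A single function is regarded as a family that does not depend on $b$. Since $\cosh z\le1+z^2$ on $[-1,1]$, a single $1$-Lipschitz function $g$ satisfies
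$$\Gamma_p[g]\le p\sum_i\mathbb E(\Delta_ig)^2.\tag{2}$$

A family of low complexity changes slowly under resampling, even when the member is chosen by looking at $B$.

**Lemma 4.** *For every family $g$ and all $t,\theta>0$, with $p=1-e^{-t}$,*
$$\frac{d}{dt}\,\mathbb E\,g_{f(B)}(B_t)\le\frac{2}{\theta t}\Big(K+\mathbb E\,\Gamma_p[\theta g](B_t)\Big).$$

Complexity also behaves well under soft minima.

**Lemma 5.** *Let $\Pi$ be nonnegative weights of total mass in $(0,1]$, and let the functions $G_{b,\omega}$ be $\beta$-Lipschitz. Put $g_b=-\log\sum_\omega\Pi(\omega)e^{-G_{b,\omega}}$. Fix $x$ and let $Q_b(\omega)=\Pi(\omega)e^{g_b(x)-G_{b,\omega}(x)}$. Then, for $\theta>0$,*
$$\Gamma_p[e^{-2\beta}\theta g](x)\le\max_b\Big\{\mathrm{KL}(Q_b\|\Pi)+\mathbb E_{\omega\sim Q_b}\Gamma_p[\theta G_{\cdot,\omega}](x)\Big\}.$$

### 4.3 The transformation of the distance functions

We transform $(\ell_b)$ into a family of low complexity in two steps.

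**Step 1.** We route the path from $f(x)$ to $b$ through an answer that the mechanism reports well. Define
$$\varphi_b(x)=-\log\sum_ya_y\,e^{-2\ell_y(x)-\epsilon d(y,b)},\qquad L(x)=-\log\sum_ya_y\,e^{-3\ell_y(x)}.$$
These functions are $2\epsilon$-Lipschitz and $3\epsilon$-Lipschitz respectively, and $\alpha\le e^{-L}\le1$.

**Lemma 6.** *We have $0\le\varphi_b-\ell_b\le L$. For $0<\theta\le\frac12$, we have $\Gamma_p[e^{-4}\theta\varphi]\le L+4\theta^2s^2p$.*

This step depends on obliviousness, because it combines (1) with the triangle inequality for $d$.

**Step 2.** The error $L$ is small at $B$, but may be large at $B_t$. We therefore smooth over a sequence of growing scales. Put
$$\kappa=1+K,\qquad\delta=\frac1{20\Lambda},\qquad\gamma=\frac34.$$
**For the rest of Section 4 assume that $\kappa<\delta^2s^2$.** Proposition 1 will cover the other case.

Let $J\ge1$ be the least integer with $\gamma^{2J}\le\kappa/(\delta^2s^2)$. Then $J\le3\Lambda$. For $0\le j\le J$, set $\tau_j=\gamma^{2(J-j)}$ and $\lambda_j=\delta^2\gamma^j$. These satisfy
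$$J\delta\le\tfrac3{20},\qquad\delta^2s^2\tau_0\le\kappa,\qquad\lambda_j^2s^2\tau_j\le\delta^2\kappa,\qquad\lambda_J\ge\gamma\delta\sqrt\kappa/s.\tag{3}$$

Let $t_0=0$, and $t_j=\tau_j$ for $j\ge1$. Define penalties $k_j$ and families $g_j=(g_{j,b})_b$ by
$$k_0=\delta L,\qquad g_{0,b}=k_0+\delta^2\varphi_b,\qquad \hat g_{j,b}=\gamma g_{j,b}+(1-\gamma)k_j,$$
$$k_{j+1}=-\log P_{t_{j+1}-t_j}e^{-k_j},\qquad g_{j+1,b}=-\log P_{t_{j+1}-t_j}e^{-\hat g_{j,b}}.$$
By induction all these functions are $4\delta$-Lipschitz, and $k_j=-\log P_{t_j}e^{-k_0}\ge0$.

The next three lemmas show that the penalty is small, that $g_j$ tracks the smoothed distances, and that $g_j$ has low complexity.

**Lemma 7.**

*(i) If $j\ge1$ and $0<t\le\tau_j$, then $\mathbb E\,k_j(B_t)\le K$.*

*(ii) If $j\ge0$ and $\eta_j:=\frac14\sqrt{\tau_j/p}\le1$, then $\Gamma_p[\eta_jk_j]\le k_j+\kappa$.*

**Lemma 8.** *For every $b$:*

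*(i) $|g_{j,b}-k_j-\lambda_jP_{t_j}\ell_b|\le\delta(k_j+4\kappa)$ for $0\le j\le J$.*

*(ii) For $j<J$ and any $x$, the distribution $Q(\omega)\propto\Pi_{t_{j+1}-t_j}(\omega)\,e^{-\hat g_{j,b}(x^\omega)}$ satisfies*
$$\mathrm{KL}(Q\|\Pi_{t_{j+1}-t_j})+\mathbb E_Qk_j(x^\omega)\le\frac{(1+\delta)k_{j+1}(x)+8\delta\kappa}{1-\delta}.$$

**Lemma 9.** *If $1\le j\le J$ and $\tau_j/16\le p\le\tau_j$, then $\Gamma_p[\frac{\delta}{50}g_j]\le k_j+3\kappa$.*

### 4.4 The bound on the displacement

Applying Lemma 4 to $g_j$ at each scale, and summing over the scales, gives the main result of this section.

**Proposition 10.** *If $\kappa<\delta^2s^2$, then $D(2)\le C\,s\sqrt\kappa\,\Lambda^2$.*

## 5 Application to leakage

Lemma 2 converts the bound on $D(2)$ into a bound on leakage.

**Theorem 11.** *Let the $u$ records be independent and let $0<\epsilon\le1$. For every query and every oblivious $\epsilon$-differentially-private mechanism,*
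$$I_\infty(Y;Z)\le C\,\epsilon\sqrt{u\,(1+H_\infty(Y|Z))}\;\log^2(e+\epsilon^2u).$$

In the following range, only the logarithmic factor can be improved.

**Theorem 12.** *Let $X$ be uniform on $\{-1,1\}^u$, let $0<\epsilon\le1$, and let $n\ge1$ be an integer with $\epsilon^2u\ge Cn$. There are a query and an oblivious $\epsilon$-differentially-private mechanism with*
$$H_\infty(Y|Z)\le n\log2\qquad\text{and}\qquad I_\infty(Y;Z)\ge\frac{c\,\epsilon\sqrt{un}}{\log(e+\epsilon^2u)}.$$

For $n=1$, the query holds about $s/\log s$ majority votes, each with its own fixed signs on the records. It returns their outcomes provided that, for every $j$, the $j$-th closest vote has a margin of order at least $j\log(s)/\epsilon$. Otherwise it returns the database.

## 6 Application to utility

### 6.1 The bound on utility

**Corollary 13.** *Under the assumptions of Theorem 11,*
$$\mathcal U\le\exp\Big(1-c\,\min\Big\{h,\ \frac{h^2}{\epsilon^2u\,\Lambda^4}\Big\}\Big).$$

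For uniformly distributed answers, as considered in [1], $h=\log|\mathcal Y|$. No condition on the answer graph is needed.

### 6.2 Examples

Neither obliviousness nor independence can be dropped.

**Theorem 14.** *Let $X$ be uniform on $\{-1,1\}^u$, let $0<\epsilon\le1$, and let $\epsilon^2u\ge C$. There is a query with $H_\infty(Y)\ge c\,\epsilon^2u$ for which some $\epsilon$-differentially-private mechanism has utility at least $1/2$. Every oblivious one has utility at most $\exp(1-c\,\epsilon^2u/\Lambda^4)$.*

**Corollary 15.** *In the setting of Theorem 14, consider the largest $H_\infty(Y)$ among queries that can be answered $\epsilon$-privately with utility at least $1/2$. For unrestricted mechanisms it is $\Theta(\epsilon^2u)$. For oblivious mechanisms it lies between $c\,\epsilon\sqrt u/\Lambda$ and $C\,\epsilon\sqrt u\,\Lambda^2$.*

**Example 16.** Let $\epsilon\le1$. By the Gilbert–Varshamov argument, there are $N=\lfloor e^{\epsilon u/8}\rfloor$ binary databases at pairwise distance at least $u/4$. Let $X$ be uniform on them, so that the records need not be independent. Take the identity query, for which every mechanism is oblivious. The exponential mechanism over these databases, with score $d_H$, is correct with probability at least $1/(1+Ne^{-\epsilon u/8})\ge1/2$. Yet $H_\infty(Y)=\log N$, which is of order $\epsilon u$ when $\epsilon u$ is large.

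## 7 Related work

Barthe and Köpf [3] and Alvim et al. [1] bounded the min-entropy leakage about the whole database. The tight bound of [1] has order $\epsilon u$ for $\epsilon\le1$ and holds for all priors. ElSalamouny et al. [10] extended the utility analysis of [1] to general graphs, for a class of priors determined by the graph. Those utility bounds are evaluated on a given answer graph. Ours holds for every graph and prior that a query on independent records can induce.

The closest quantitative result we know is the max-information bound of Dwork et al. [7], which Proposition 1 restates. At constant utility it gives $O(\epsilon^2u)$. Theorem 14 shows that this cannot be improved without using obliviousness.

Ghosh et al. [11] showed that oblivious mechanisms suffice for counting queries under a suitable objective. Brenner and Nissim [4] proved that universally optimal mechanisms do not exist for several other queries. Schmutte and Yoder [18] showed that oblivious mechanisms can be strictly suboptimal for statistics of non-binary data. These works fix the query, whereas Corollary 15 lets each class of mechanisms use its most favorable one.

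Our proofs borrow several ideas. Lemma 4 is modeled on the semigroup argument of Ivanisvili, van Handel and Volberg [12]. Definition 3 is a variant of Eldan's gradient complexity [9], taken over a family of functions at one point. The function $\varphi_b$ and the score in Theorem 12 are forms of McShane's extension [15]. Lemma 7(ii) is a discrete analogue of the reverse local logarithmic Sobolev inequality [2]. Privately releasing answers that have a large margin is in the spirit of Dwork and Lei [8]. The construction in Theorem 14 resembles the low-temperature phase of the random energy model [6], and uses textbook random coding [5].

## 8 Conclusion

For independent records and $\epsilon\le1$, we have bounded the leakage of an oblivious mechanism about the true answer in terms of the uncertainty it leaves. The bound holds for every query. For uniform binary records and large $\epsilon^2u$ it is tight up to logarithmic factors, and it separates oblivious from general mechanisms almost quadratically.

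A factor of order $\log^3(e+\epsilon^2u)$ remains between Theorems 11 and 12, and we have not optimized the constants. Other gain functions and approximate differential privacy remain to be studied.

## A Proofs

### A.1 An auxiliary result

**Lemma 17.** *If $\psi$ is $\epsilon$-Lipschitz and $|\theta|\epsilon\le1$, then $P_te^{\theta\psi}\le\exp(\theta P_t\psi+\theta^2s^2t)$.*

*Proof.* Reveal $\omega$ one coordinate at a time. The martingale differences of $\psi(x^\omega)$ are bounded by $\epsilon$. Their conditional variances are at most $t\epsilon^2$, since a coordinate differs from "keep" with probability at most $t$. Apply the inequality $e^z\le1+z+z^2$, valid for $|z|\le1$, at each of the $u$ steps. □

### A.2 The model (Section 3)

**Proof of Proposition 1.** Each nonzero column of $M$ has an $\epsilon$-Lipschitz logarithm. By (F3) and Jensen's inequality, for $q\ge1$,
$$(\mathbb E M_{X,y}^q)^{1/q}\le e^{qs^2/8}\,\mathbb EM_{X,y}.$$
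Hölder's inequality then gives
$$e^{-K}=\sum_y\mathbb E[\mathbf 1_{Y=y}M_{X,y}]\le e^{-h(1-1/q)+qs^2/8}.$$
Thus $I\le h/q+qs^2/8$. This also holds for $0<q<1$, because $I\le h$. Optimizing over $q$ gives $I^2\le s^2h/2=s^2(I+K)/2$, and both claims follow. □

### A.3 Leakage and distances (Section 4)

**Proof of Lemma 2.** Let $p=1-e^{-t}$ and $Y'=f(B)$. Let $S$ be the resampled set, and let $\mathcal F=(S,B_{S^c})$. Let $m_y$ be the $\mu$-average of $\ell_y$ over the records in $S$, with the other records fixed at $B_{S^c}$. Then $D(t)=\mathbb E\,m_{Y'}$. By (1) and Jensen's inequality,
$$\sum_ya_ye^{-m_y}\le1.\tag{4}$$

*Upper bound.* Fix $S$ and the records outside it. Under $\mu$, the conditional probability of the answer $y$ is at most the conditional mean of $e^{-2\ell_y}$. By (F3), this is at most $e^{-2m_y+\epsilon^2|S|/2}$. Since $\nu=e^K\alpha\mu$, inequality (4) gives
$$\mathbb E[e^{m_{Y'}}\mid S]\le e^{K+\epsilon^2|S|/2}.$$
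Now use Jensen's inequality and $\mathbb E|S|\le tu$.

*Lower bound.* By (4) and Gibbs' inequality,
$$D(t)\ge H(Y'|\mathcal F)+\mathbb E\log a_{Y'}.$$
The last term equals $e^K\mathbb E_\mu[\alpha\log\alpha]$, which is at least $-K$ by convexity.

Let $\nu^y$ be the law of $B$ given $Y'=y$. Mutual information is at most the average divergence from any fixed reference law. Hence (F2) gives
$$H(Y')-H(Y'|\mathcal F)\le\mathbb E\,\mathrm{KL}(\nu^{Y'}_{S^c}\|\mu_{S^c})\le(1-p)\,\mathbb E\,\mathrm{KL}(\nu^{Y'}\|\mu).$$
The last expectation equals $H(Y')+\mathrm{KL}(\nu\|\mu)$, so $H(Y'|\mathcal F)\ge pH(Y')-K$. Finally, $\Pr[Y'=y]\le e^{K-h}$ for every $y$, so $H(Y')\ge I$. □

**Proof of Lemma 4.** Let $S$ be the resampled set, and write $W=B_t$ and $F=\mathbb E\,g_{f(B)}(W)$. Differentiating with respect to the inclusion probability of each coordinate gives
$$\frac{dF}{dp}=\frac1p\,\mathbb E\sum_{i\in S}\big(g_{f(B)}(W)-g_{f(B)}(W^{i\to B_i})\big),$$
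where $B_i$ is the $i$-th record of $B$.

Take fresh $A_i\sim\mu_i$. Given $B$ and $S\ni i$, the databases $W$ and $W^{i\to A_i}$ have the same law. Hence $dF/dp\le\mathbb ET/p$, where
$$T=\max_b\sum_{i\in S}\big(g_b(W^{i\to A_i})-g_b(W^{i\to B_i})\big).$$

Consider the reference experiment in which $B$ is drawn from $\mu$ instead of $\nu$. There $S$ is independent of $W$. Given $(S,W)$, the variables $A_i,B_i$ for $i\in S$ are independent with laws $\mu_i$. Exchanging each pair with probability $1/2$ shows that, given $W$, the variable $T$ is distributed as
$$\max_b\sum_i\sigma_i\big(g_b(W^{i\to A_i})-g_b(W^{i\to A_i'})\big),$$
where $A'$ is an independent copy of $A$.

Add and subtract $g_b(W)$ in each term, split the maximum in two, and apply Cauchy–Schwarz. This yields
$$\mathbb E_{\rm ref}[e^{\theta T/2}\mid W]\le e^{\Gamma_p[\theta g](W)}.$$
The true experiment has divergence at most $K$ from the reference one. Applying (F1) to $\theta T/2-\Gamma_p[\theta g](W)$ gives
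$$\tfrac\theta2\,\mathbb ET\le K+\mathbb E\,\Gamma_p[\theta g](W).$$
The claim follows because $\frac1p\frac{dp}{dt}=\frac1{e^t-1}\le\frac1t$. □

**Proof of Lemma 5.** All differences are taken at $x$. We have $\Delta_ig_b=-\log(1+z_{b,i})$, where
$$z_{b,i}=\mathbb E_{\omega\sim Q_b}\big(e^{-\Delta_iG_{b,\omega}}-1\big)\ge e^{-\beta}-1.$$
The maps $z\mapsto-\log(1+z)$ and $z\mapsto e^{-z}-1$ vanish at zero and are $e^\beta$-Lipschitz on the ranges that occur. We apply (F4) to each, conditionally on $A$ and on the support of $\sigma$.

Put
$$T_\omega=\theta e^{-\beta}\max_{b}\sum_i\sigma_i\big(e^{-\Delta_iG_{b,\omega}}-1\big),\qquad c_\omega=\Gamma_p[\theta G_{\cdot,\omega}](x).$$
The second map gives $\mathbb Ee^{T_\omega}\le e^{c_\omega}$. The first gives
$$e^{\Gamma_p[e^{-2\beta}\theta g](x)}\le\mathbb E\exp\Big(\theta e^{-\beta}\max_b\sum_i\sigma_iz_{b,i}\Big)\le\mathbb E\exp\big(\max_b\mathbb E_{Q_b}T_\omega\big).$$
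By (F1), for every $b$ and every outcome of $(\sigma,A)$,
$$\mathbb E_{Q_b}T_\omega\le\mathrm{KL}(Q_b\|\Pi)+\mathbb E_{Q_b}c_\omega+\log\sum_\omega\Pi(\omega)e^{T_\omega-c_\omega}.$$
The first two terms on the right are not random. The final sum does not depend on $b$ and has expectation at most $1$. □

**Proof of Lemma 6.** The triangle inequality gives $|\epsilon d(y,b)-\ell_b(x)|\le\ell_y(x)$. Together with (1), this yields
$$e^{-L}\le e^{\ell_b-\varphi_b}\le\sum_ya_ye^{-\ell_y}\le1,$$
which is the first claim.

For the second, fix $x$ and apply Lemma 5 with $\beta=2$ and
$$\Pi(y)=a_ye^{-\ell_y(x)},\qquad G_{b,y}(x')=\epsilon d(y,b)+2\ell_y(x')-\ell_y(x).$$
The weights have mass at most $1$ by (1), and the resulting soft minimum is $\varphi_b$. Moreover
$$Q_b(y)\le\Pi(y)\,e^{\varphi_b(x)-\ell_b(x)}\le\Pi(y)\,e^{L(x)},$$
so $\mathrm{KL}(Q_b\|\Pi)\le L(x)$. By (2), $\Gamma_p[\theta G_{\cdot,y}]=\Gamma_p[2\theta\ell_y]\le4\theta^2s^2p$. □

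**Proof of Lemma 7.** (i) Let $r=(\tau_j-t)/2$. Since $e^{-k_0}\ge e^{-L}\ge\alpha$, Jensen's inequality gives
$$k_j\le-\log P_{\tau_j}\alpha\le-P_r\log P_{t+r}\alpha.$$
The density of $B_t$ with respect to $\mu$ is $e^KP_t\alpha$. By self-adjointness and the convexity of $z\log z$,
$$\mathbb E\,k_j(B_t)\le-e^K\,\mathbb E_\mu[P_{t+r}\alpha\,\log P_{t+r}\alpha]\le K.$$

(ii) The function $k_0$ is $3\delta\epsilon$-Lipschitz. By (2) and (3), $\Gamma_p[\eta_0k_0]\le\frac9{16}\delta^2s^2\tau_0\le\kappa$.

Now let $j\ge1$ and fix $x$. Put $\beta=1/5\ge4\delta$ and $q=1-e^{-\tau_j}\ge\tau_j/2$. The distribution $Q(\omega)=\Pi_{\tau_j}(\omega)e^{k_j(x)-k_0(x^\omega)}$ has $\mathrm{KL}(Q\|\Pi_{\tau_j})\le k_j(x)$.

Let $r_i$ be the density of its $i$-th marginal with respect to that of $\Pi_{\tau_j}$. It takes values in $[e^{-\beta},e^\beta]$, and on this interval $r\log r-r+1\ge(r-1)^2/(2e^\beta)$. Applying (F2), and dropping the nonnegative contributions of "keep", we get
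$$\frac{q}{2e^\beta}\sum_i\mathbb E\,(r_i(A_i)-1)^2\le k_j(x).$$

Conditioning on whether record $i$ is resampled gives
$$e^{k_j(x)-k_j(x^{i\to a})}=(1-q)\,r_i(a)+q\,\mathbb E\,r_i(A_i).$$
By convexity, $\mathbb E(e^{-\Delta_ik_j}-1)^2\le\mathbb E(r_i(A_i)-1)^2$. Also $|z|\le e^\beta|e^{-z}-1|$ for $|z|\le\beta$. Therefore
$$\sum_i\mathbb E(\Delta_ik_j)^2\le\frac{2e^{3\beta}}{q}\,k_j\le\frac{8k_j}{\tau_j}.$$
By (2), $\Gamma_p[\eta_jk_j]\le k_j/2$. □

**Proof of Lemma 8.** We omit $b$ and write $\psi_j=P_{t_j}\ell_b$, which is $\epsilon$-Lipschitz. For $j=0$, claim (i) follows from Lemma 6.

Assume (i) for $j$. Write $\lambda=\lambda_{j+1}$, $P=P_{t_{j+1}-t_j}$ and $\rho=e^{-k_j}$. Multiplying (i) by $\gamma$ gives
$$|\hat g_j-k_j-\lambda\psi_j|\le\delta k_j+3\delta\kappa.\tag{5}$$
Lemma 17 and (3) give
$$Pe^{\pm\lambda\psi_j/\delta}\le\exp(\pm\lambda\psi_{j+1}/\delta+\kappa).\tag{6}$$
By two applications of Hölder's inequality,
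$$P(\rho^{1-\delta}e^{-\lambda\psi_j})\le(P\rho)^{1-\delta}(Pe^{-\lambda\psi_j/\delta})^{\delta},$$
$$P(\rho^{1+\delta}e^{-\lambda\psi_j})\ge(P\rho)^{1+\delta}(Pe^{\lambda\psi_j/\delta})^{-\delta}.$$
Since $P\rho=e^{-k_{j+1}}$, these combine with (5) and (6) to give
$$(1-\delta)k_{j+1}-4\delta\kappa\le g_{j+1}-\lambda\psi_{j+1}\le(1+\delta)k_{j+1}+4\delta\kappa.$$
This is (i) for $j+1$.

For (ii), let $R$ be the left-hand side and let $\mathrm{KL}$ be its first term. Then $\mathrm{KL}=g_{j+1}(x)-\mathbb E_Q\hat g_j(x^\omega)$. By (i) and (5),
$$R\le(1+\delta)k_{j+1}(x)+7\delta\kappa+\delta\,\mathbb E_Qk_j(x^\omega)+\lambda\big(\psi_{j+1}(x)-\mathbb E_Q\psi_j(x^\omega)\big).$$
By (F1) and (6), the last term is at most $\delta(\mathrm{KL}+\kappa)$. Thus $R\le(1+\delta)k_{j+1}(x)+8\delta\kappa+\delta R$. □

**Proof of Lemma 9.** Fix $j$ and $p$. For $0\le n\le j$ we have $\eta_n\le1$. Put
$$\theta_n=\tfrac\delta2\,e^{-12\delta n}\eta_n,\qquad c_n=1+8\delta n.$$
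We prove by induction on $n\le j$ that
$$\Gamma_p[\theta_ng_n]\le k_n+c_n\kappa.\tag{7}$$

*Base case.* Apply Lemma 6 with $\theta=e^4\delta^2\eta_0<\frac12$. By (3) and $\delta\le\frac1{20}$,
$$\Gamma_p[\delta^2\eta_0\varphi]\le L+\tfrac14e^8\delta^2\kappa\le L+2\kappa.$$
We have $\theta_0g_0=\frac\delta2(\eta_0k_0)+\frac\delta2(\delta^2\eta_0\varphi)$. Convexity and Lemma 7(ii) give
$$\Gamma_p[\theta_0g_0]\le\tfrac\delta2(k_0+\kappa)+\tfrac\delta2(L+2\kappa)\le k_0+\kappa.$$

*Inductive step.* Let $\theta'=(1-\delta)\theta_n/\gamma$. Then $\theta'\hat g_n=(1-\delta)\theta_ng_n+\xi\,\eta_nk_n$ for some $0\le\xi\le\delta$. By convexity, (7) and Lemma 7(ii),
$$\Gamma_p[\theta'\hat g_n]\le k_n+c_n\kappa.$$

Apply Lemma 5 with $\Pi=\Pi_{t_{n+1}-t_n}$, $G_{b,\omega}(x)=\hat g_{n,b}(x^\omega)$ and $\beta=4\delta$. The difference $\Delta_iG_{b,\omega}(x)$ is zero if $\omega$ resamples record $i$, and equals $\Delta_i\hat g_{n,b}(x^\omega)$ otherwise. So (F4) gives $\Gamma_p[\theta'G_{\cdot,\omega}](x)\le\Gamma_p[\theta'\hat g_n](x^\omega)$. With Lemma 8(ii), we obtain
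$$\Gamma_p[e^{-8\delta}\theta'g_{n+1}]\le\frac{(1+\delta)k_{n+1}+8\delta\kappa}{1-\delta}+c_n\kappa.$$

Since $\eta_{n+1}=\eta_n/\gamma$ and $e^{-4\delta}\le(1-\delta)^2/(1+\delta)$, we have
$$\theta_{n+1}\le\frac{1-\delta}{1+\delta}\,e^{-8\delta}\theta'.$$
Scaling down by convexity proves (7) for $n+1$.

Finally, $p\le\tau_j$ gives $\eta_j\ge\frac14$. By (3), $\theta_j\ge\delta e^{-1.8}/8\ge\delta/50$ and $c_j\le3$. □

**Proof of Proposition 10.** Fix $1\le j\le J$, and let $F(t)=\mathbb E\,g_{j,f(B)}(B_t)$ for $\tau_j/8\le t\le\tau_j$. On this interval $1-e^{-t}\in[\tau_j/16,\tau_j]$. Lemmas 4, 9 and 7(i) give
$$F'(t)\le\frac{100}{\delta t}(2K+3\kappa)\le\frac{500\kappa}{\delta t}.$$
Lemmas 8(i) and 7(i) give
$$|F(t)-\lambda_jD(t+\tau_j)|\le(1+\delta)K+4\delta\kappa\le2\kappa.$$
Since $\frac98\tau_j=2\tau_{j-1}$, integration yields
$$D(2\tau_j)-D(2\tau_{j-1})\le\frac{C\kappa}{\delta\lambda_j}.$$

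Sum over $j$, using $\tau_J=1$, $\sum_j\lambda_j^{-1}\le4/\lambda_J$ and (3). This gives
$$D(2)-D(2\tau_0)\le Cs\sqrt\kappa/\delta^2.$$
By Lemma 2, (3) and $\sqrt\kappa<\delta s$,
$$D(2\tau_0)\le K+s^2\tau_0\le2\kappa/\delta^2\le2s\sqrt\kappa/\delta.$$
Adding the last two bounds proves the claim. □

### A.4 Application to leakage (Section 5)

**Proof of Theorem 11.** If $\kappa\ge\delta^2s^2$, then $s\le\sqrt\kappa/\delta$, and Proposition 1 gives $I\le Cs\sqrt\kappa\,\Lambda$. Otherwise $K\le s\sqrt\kappa$, and Lemma 2 and Proposition 10 give
$$(1-e^{-2})I\le D(2)+2K\le Cs\sqrt\kappa\,\Lambda^2.\qquad\square$$

**Proof of Theorem 12.** First let $n=1$, with $s$ sufficiently large. Put
$$w=\frac{8\log s}{\epsilon}\ge1,\qquad m=\Big\lfloor\frac{\sqrt u}{100w}\Big\rfloor=\Big\lfloor\frac{s}{800\log s}\Big\rfloor\ge1.$$
Given a matrix $W\in\{-1,1\}^{m\times u}$, call $x$ *clear* if, for each $1\le j\le m$, fewer than $j$ entries of $Wx$ have absolute value below $jw$.

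*Choice of $W$.* Draw $W$ uniformly. For fixed $x$, the entries of $Wx$ are independent sums of $u$ signs. Such a sum has fixed parity and takes each value with probability at most $1/\sqrt u$. It therefore lies in $(-jw,jw)$ with probability at most $2jw/\sqrt u\le j/(50m)$. Hence
$$\Pr[x\text{ is not clear}]\le\sum_{j=1}^m\binom mj\Big(\frac j{50m}\Big)^j\le\sum_{j\ge1}\Big(\frac e{50}\Big)^j<\frac1{16}.$$
By Markov's inequality, with probability at least $3/4$, at least three quarters of the databases are clear.

A sum $T$ of $m$ independent signs satisfies $\mathbb Ee^{T^2/(4m)}\le\sqrt2$. So the probability that $\|W^{\top}b\|_2^2>8mu$ for some $b\in\{-1,1\}^m$ is at most $2^m2^{u/2}e^{-2u}<\frac12$. Fix a matrix $W$ for which at least three quarters of the databases are clear and no such $b$ exists.

*The query.* Let $f(x)$ be the sign vector of $Wx$ if $x$ is clear. Give every other database an answer of its own, which has probability $2^{-u}$.

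If $x$ is clear and $f(x)=b$, then
$$\langle W^\top b,x\rangle=\|Wx\|_1\ge wm^2/2\ge m\sqrt u/400.$$
By Hoeffding's inequality [17] and $\|W^\top b\|_2^2\le8mu$, this event has probability at most $e^{-cm}$. Thus $h\ge cm$.

*The mechanism.* Suppose that $x,x'$ are clear and that their answers differ in $j\ge1$ positions. In one of these positions, $Wx$ has absolute value at least $jw$. Changing one record moves that entry by at most $2$, so
$$d_H(x,x')\ge\tfrac w2\,d_H(f(x),f(x')).\tag{8}$$
For $b\in\{-1,1\}^m$, define the $1$-Lipschitz score
$$q(x,b)=\min_{x'\text{ clear}}\Big(d_H(x,x')+\tfrac w2\,d_H(f(x'),b)\Big).$$
By (8) and the triangle inequality, $q(x,b)=\frac w2d_H(f(x),b)$ for clear $x$. Every other database is determined by its answer. The exponential mechanism with this score is therefore oblivious, as well as $\epsilon$-differentially private.

On a clear database it is correct with probability
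$$(1+e^{-\epsilon w/4})^{-m}\ge1-m/s^2\ge\tfrac34.$$
So $\mathcal U\ge9/16$, and $I\ge cm-\log2\ge c\,s/\log s$ for large $s$.

*General $n$.* Apply the construction independently to $n$ disjoint blocks of $\lfloor u/n\rfloor$ records, and return the tuple of answers. Each record affects at most one block, so the combined mechanism is $\epsilon$-differentially private. It is also oblivious. Both min-entropies add over the blocks. Hence $K\le n\log2$ and $I\ge n\cdot c\,\epsilon\sqrt{u/n}/\Lambda$. □

### A.5 Application to utility (Section 6)

**Proof of Corollary 13.** Either $K\ge h/2$ or $I\ge h/2$. In the second case, Theorem 11 gives $1+K\ge c\,h^2/(s^2\Lambda^4)$. □

**Proof of Theorem 14.** Put $a=10^{-3}$, $N=\lceil e^{a^2s^2}\rceil$ and $m=\lceil2/\epsilon\rceil\le3/\epsilon$. For large $s$ we have $m\le a\epsilon u$.

Draw $N$ independent uniform centers in $\{-1,1\}^u$. Their distances $d_1,\dots,d_N$ from $X$ are independent, with the binomial law $\pi(i)=\binom ui2^{-u}$. Hoeffding's inequality gives
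$$\zeta:=N\Pr[d_1\le u/2-a\epsilon u]\le2e^{-a^2s^2}.$$
We use the exponential mechanism that outputs $y$ with probability $p_y\propto e^{-\epsilon d_y/2}$.

*One output dominates.* Let $p_y'$ be the value of $p_y$ after replacing $d_y$ by $d_y-m$. This multiplies the weight of $y$ by at least $e$, so
$$p_y'-p_y\ge\tfrac12\,p_y(1-p_y).$$
For $u/2-a\epsilon u<i\le u$, comparing consecutive binomial coefficients gives
$$\frac{\pi(i)}{\pi(i-m)}\le\Big(\frac{1+4a\epsilon}{1-4a\epsilon}\Big)^m\le e^{27a}.$$
Conditioning on the other distances and shifting the sum over $d_y$, we get $\mathbb Ep_y'\le e^{27a}\mathbb Ep_y+\zeta/N$. Hence, for large $s$,
$$\mathbb E\max_yp_y\ge1-\mathbb E\sum_yp_y(1-p_y)\ge1-2(e^{27a}-1+\zeta)\ge0.9.$$

*The query.* Let $r$ be the least integer with $\Pr[d_1\le r]\ge4/N$. Since $\zeta<4$, we have $r>u/2-a\epsilon u$, and so $\pi(r)\le2\pi(r-1)$. It follows that
$$\Pr[d_1\le r]\le12/N,\qquad \Pr[\min_yd_y>r]\le e^{-4}.$$
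We can therefore fix the centers so that
$$\mathbb E_X\big[\mathbf 1_{\min_yd_y\le r}\max_yp_y\big]\ge0.9-e^{-4}>\tfrac12.$$

Let $f(x)$ be the index of a nearest center if it lies within distance $r$. Give every other database an answer of its own. The utility exceeds $1/2$. Each answer has probability at most $\max\{12/N,2^{-u}\}$, so $h\ge cs^2$. The claim about oblivious mechanisms follows from Corollary 13. □

**Proof of Corollary 15.** Utility at least $1/2$ means $K\le\log2$, so $I\le h\le I+\log2$. For unrestricted mechanisms, combine Proposition 1 with Theorem 14. For oblivious ones, combine Theorem 11 with Theorem 12 for $n=1$. □
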